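# A Cheeger inequality for binary orthogonal optimization with its application to spectral hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies spectral hashing, the minimization of a graph Laplacian form over $n\times r$ sign matrices with exactly balanced and exactly orthogonal columns. We prove a Cheeger inequality for this problem whose constant does not depend on the code length $r$. If a semidefinite relaxation has normalized value $\varepsilon$, then a randomized polynomial-time method returns an exactly feasible code of expected cost $O(\sqrt\varepsilon+r^{-1/6}+r\log(2r)/n)$. The last two terms vanish whenever $r\to\infty$ and $r=o(n/\log n)$. Under the Small-Set Expansion Hypothesis, the square root cannot be improved in polynomial time. The method divides the data into tight clusters and a diffuse remainder, encodes the resulting parts in mutually orthogonal subspaces, and removes the remaining infeasibility by a random walk.

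## 1. Introduction

Let $e\in\mathbb R^n$ be the all-ones vector, and let $w_{uv}\ge0$ be weights on the pairs of $[n]$, with total weight one and Laplacian $\mathcal L$. For $B\in\{-1,1\}^{n\times r}$, write $h_B(u,v)$ for the fraction of positions in which rows $u$ and $v$ differ. The spectral hashing problem of Weiss, Torralba and Fergus [1] is

$$
\begin{aligned}
{\rm OPT}:=\min_{B\in\{-1,1\}^{n\times r}}\ &\phi(B):=\frac{{\rm tr}(B^\top\mathcal LB)}{4r}=\sum_{u<v}w_{uv}h_B(u,v),\\
{\rm s.t.}\quad &B^\top B=nI_r,\quad B^\top e=0 .
\end{aligned}\tag{1}
$$

It is the basic example of the binary orthogonal problems studied by Xiao, Qian and Pan [2]. They reformulate these problems on a restricted Stiefel manifold, establish exact penalties, and compute stationary points by a Riemannian gradient method. Their analysis bounds neither the cost nor the infeasibility of the rounded code. In their experiments, none of six solvers finds a feasible code for $n=128$ and $r=7$.

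We ask whether a good feasible code can be found efficiently whenever one exists. For a symmetric matrix $Z$, put $d_Z(u,v):=(1-Z_{uv})/2$, and consider

$$
\begin{aligned}
{\rm SDP}:=\min_Z\ &\sum_{u<v}w_{uv}d_Z(u,v),\\
{\rm s.t.}\quad &0\preceq Z\preceq\tfrac nrI_n,\quad Z_{vv}=1,\quad d_Z\text{ satisfies the triangle inequality}.
\end{aligned}\tag{2}
$$

If $B$ is feasible for (1), then $Z=BB^\top/r$ is feasible for (2) and $d_Z=h_B$. Our main result states that, for $4\mid n$ and $n\ge Cr\log(2r)$,

$$
{\rm SDP}\le{\rm OPT}\le C\Big(\sqrt{\rm SDP}+r^{-1/6}+\frac{r\log(2r)}n\Big),\tag{3}
$$

where $C$ is an absolute constant.

### 1.1. Our Contributions

Firstly, we prove (3) by a polynomial-time rounding method (Theorem 2 and Corollary 1). The weights are arbitrary, the output has all $r$ bits, and both constraints of (1) hold exactly. The guarantee holds separately for every pair of points.

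Secondly, we show that the square root is optimal for polynomial-time methods under the Small-Set Expansion Hypothesis, even when $r$ is a power of $n$ (Section 5).

Thirdly, we give the algorithm needed for the last stage of the rounding. It realizes a prescribed Gram matrix near $nI_r$ by sign vectors as soon as $n\ge Cr\log(2r)$ (Theorem 1). This allows code lengths up to order $n/\log n$ in (3).

### 1.2. Related Work

Methods for (1) threshold eigenvectors [1], soften the constraints [3], or minimize a penalty [2]. We know of no earlier guarantee of the type (3) for growing $r$.

For $r=1$, problem (1) is minimum bisection. The closest earlier result is that of Raghavendra and Tan [4], who find a near-bisection of cost $O(\sqrt{\rm OPT})$ through the Lasserre hierarchy. Their framework concerns a fixed label set, whereas a point in (1) has $2^r$ possible labels. Higher-order Cheeger inequalities [5, 6] produce many disjoint sets of small expansion. For about $r$ sets they necessarily lose a factor $\sqrt{\log r}$. Inequality (3) shows that orthogonal cuts can be obtained from (2) without such a factor.

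Feasible points of (1) are partial Hadamard matrices. Young [7] constructs such matrices with $n-O(n^{3/4})$ orthogonal vectors, and Davis [8] counts them for $n\ge Cr^3$. These results do not involve an objective function.

Several known ideas enter our proofs. The partition in Section 4 combines the random radii of Calinescu, Karloff and Rabani [9] with min-wise hashing [10], and it plays the role that conditioning plays in [4]. Lemma 4 uses the barrier method of Batson, Spielman and Srivastava [11]. Section 3 adapts the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [12], including their analysis by phases, and uses Krivine's sine transformation [13].

### 1.3. Organization

Section 2 collects notation and standard facts. Section 3 treats exact feasibility. Section 4 presents the rounding method and the main theorem, and Section 5 discusses sharpness. Section 6 concludes. The proofs are in Appendix A.

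## 2. Preliminaries

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $M^\circ$ for $M$ with its diagonal set to zero. The letters $c,C$ denote positive absolute constants that may change from line to line. A random vector $x$ is *$\sigma^2$-subgaussian* if $\mathbb E\exp\langle y,x\rangle\le\exp(\sigma^2|y|^2/2)$ for all $y$. A sequence is *conditionally* $\sigma^2$-subgaussian if this holds for each term given the past.

Running times are expected times in the real-number model, with Gaussian sampling and quantiles, elementary functions and matrix square roots allowed. We use the following facts.

**(F1)** Entrywise products satisfy $\|M\circ M'\|\le\|M\|\|M'\|$. If $Z\succeq0$ has unit diagonal, its entrywise powers $Z^{\circ m}$, $m\ge1$, are positive semidefinite and have norm at most $\|Z\|$.

**(F2)** Let $\gamma$ be a standard Gaussian vector and let $x,y$ be unit vectors. Any fixed number lies between $\langle\gamma,x\rangle$ and $\langle\gamma,y\rangle$ with probability at most $C|x-y|$. The signs of these two variables have correlation $\frac2\pi\arcsin\langle x,y\rangle$. If $g,g'$ are jointly Gaussian standard vectors with $\mathbb Egg'^\top=tI$ and $|f|\le1$, then
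$${\rm Cov}(f(g),f(g'))=\sum_{m\ge1}c_mt^m,$$
where $c_m\ge0$ is the Hermite weight of $f$ in degree $m$ and $\sum c_m\le1$.

**(F3)** By the Hobby–Rice theorem [14], there is a function $f_0:\mathbb R\to\{-1,1\}$ with at most $11$ sign changes that is orthogonal, under the Gaussian measure, to all polynomials of degree at most $10$.

**(F4)** Paley's constructions [15] give Hadamard matrices of order $2(p+1)$ for every odd prime $p$. By Ingham's bound on prime gaps [16], one such order lies in $[x,x+Cx^{2/3}]$ for every $x\ge1$.

**(F5)** If $m\ge r$ and $x_1,\dots,x_m\in\mathbb R^r$ are independent and $O(1)$-subgaussian, then $\|\sum(x_ix_i^\top-\mathbb Ex_ix_i^\top)\|\le C\sqrt{mr}$ with probability at least $1/2$. A matrix with at most $m$ rows and at most $m$ conditionally $\sigma^2$-subgaussian columns has norm at most $C\sigma\sqrt m$, except with probability $\exp(-m)$. Both statements follow from the net arguments of [17, Chapter 4].

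**(F6)** Suppose that the average of $xx^\top$ over a list of vectors in $\{-1,1\}^k$ is within $\alpha\le1/2$ of $I$ in norm. By [18, Theorem 2.2], a sample of $m$ of them, drawn without replacement, satisfies $\|\sum xx^\top-mI\|\le3\alpha m$, except with probability $2k\exp(-c\alpha^2m/k)$.

## 3. Exact Feasibility for Problem (1)

**Definition 1.** A symmetric integer $r\times r$ matrix $G$ is *$n$-admissible* if its diagonal entries equal $n$ and, for some $p\in\{0,1\}^r$,
$$G_{ij}\equiv n+2p_i+2p_j\pmod 4\qquad(i\ne j).$$

The Gram matrix of sign vectors of length $n$ is $n$-admissible, with $p_j$ the parity of the number of negative entries of the $j$th vector. So is $nI$ when $4\mid n$. The difference of an $n$-admissible and an $m$-admissible matrix is $(n-m)$-admissible.

We first realize random inner products by a triangular pattern. Let $L$ be even, and divide $N=2rL$ rows into consecutive blocks of size $L$, numbered $1-r,\dots,r$. An $N\times r$ matrix is a *staircase* if its $j$th column has entries $\pm1$ in the blocks numbered at most $j$ and zeros elsewhere.

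**Lemma 1.** For every $K>0$ there is $C(K)$ with the following property. Let $L\ge C(K)\log N$, and let $t_j\in(2\mathbb Z)^{j-1}$, $j\in[r]$, be conditionally $KN$-subgaussian. Then a polynomial-time algorithm finds, with probability at least $0.9$, a staircase whose columns satisfy $\langle x_i,x_j\rangle=(t_j)_i$ for all $i<j$.

Two staircases suffice to cancel the error of an independent rounding, which gives the following result.

**Theorem 1.** There are constants $c_0,C_0>0$ with the following property. If $n\ge C_0r\log(2r)$, $G$ is $n$-admissible and $\|G-nI_r\|\le c_0n$, then a matrix $B\in\{-1,1\}^{n\times r}$ with $B^\top B=G$ can be found in polynomial time.

Our rounding method introduces some auxiliary rows. The next lemma removes the surplus and restores orthogonality at the same time.

**Lemma 2.** Let $4\mid n$ and $k\log(2k)/n\le\delta\le c$. Let $X$ be an $(n+n')\times k$ sign matrix with $0\le n'\le\delta n$ and $\|X^\top X-nI\|\le\delta n$. One can sample in polynomial time a matrix $H\in\{-1,1\}^{n\times k}$ with $H^\top H=nI$ such that, for each $v\in[n]$, the $v$th rows of $H$ and $X$ differ with probability at most $C\delta$.

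## 4. A Rounding Method for Problem (2)

Fix a feasible point $Z$ of (2). Write $d=d_Z$ and $Z_{uv}=\langle z_u,z_v\rangle$, so that
$$|z_v|=1,\qquad |z_u-z_v|^2=4d(u,v),\qquad \sum_vz_vz_v^\top\preceq\tfrac nrI.$$

Independent random hyperplanes would give bits of cost $O(\sqrt d)$, but these bits can be far from orthogonal. For example, $r$ tight clusters of size $n/r$ would receive the rows of a random square sign matrix, where a Hadamard matrix is needed. The next lemma isolates such clusters at every scale.

**Lemma 3.** For $1/n\le\eta\le1/2$, one can sample in polynomial time a partition of $[n]$ into *cells* $P$, each with a *scale* $\rho\in(0,1]$, such that the following hold.

1. Any two points $u,v$ lie in different cells with probability at most $Cd(u,v)/\eta$.
2. Every cell satisfies $(1-\rho)|P|\le n/r$.
3. Every cell with $\rho>\eta$ carries an efficiently samplable *noise vector* $\xi\in\{-1,1\}^P$ with
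$$\mathbb E\xi=0,\qquad\|\mathbb E\xi\xi^\top\|\le C\frac{\eta^2}{\rho^2}\frac nr,\qquad\Pr[\xi_u\ne\xi_v]\le C\sqrt{d(u,v)/\rho}.$$

Noise of small covariance yields nearly orthogonal columns, with no logarithmic loss.

**Lemma 4.** Let $\xi$ be an efficiently samplable sign vector of length at most $\nu$, with $\|\mathbb E\xi\xi^\top\|\le\kappa$ and $0<100\kappa q\le\nu$. One can construct in polynomial time a matrix $Y$ with $q$ columns and
$$\|(Y^\top Y)^\circ\|\le10\sqrt{\kappa\nu q}.$$
Given the earlier columns, each column is a copy of $\xi$ conditioned on an event of probability at least $1/2$.

The method forms *parts* whose weights $2^{-k}$ sum to one. A part of weight $2^{-k}$ contains about $2^{-k}n$ points and needs a code of only about $2^{-k}r$ bits.

---

**Algorithm 1 (Rounding for spectral hashing).** Given $Z$ and a small $\eta>0$, let $s$ be the power of two in $[\eta^{-2},2\eta^{-2})$, and let $r'$ be the least multiple of $s$ exceeding $r$. Put $n^+=(1+18\eta)n$ and $b=2\lceil\eta n/r\rceil$.

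1. **Partition.** Apply Lemma 3, and let $D$ be the union of the cells of scale greater than $1/3$. Among the other cells, greedily merge those smaller than $n/(2r)$ into sets of size in $[n/(2r),n/r)$, leaving at most one smaller set. These sets and the unmerged cells outside $D$ are the *pieces*.

2. **Bisect.** If a piece is a cell of scale greater than $\eta$ and size greater than $n/r$, draw its noise vector. Flip a uniformly random set of majority entries, as few as possible, so that the two sides differ in size by at most one. Bisect the other pieces arbitrarily.

3. **Pad.** Add auxiliary points to each piece until its size $p$ is a multiple of $b$ and is at least $n/(2r)$. Assign their sides so that the bisection is exact.

4. **Encode the pieces.** For each size $p$, let $N_p$ be the least order from (F4) that is at least $n^+/(sp)$. Arrange the pieces of size $p$ in groups of $N_p$, completing the last group with bisected auxiliary pieces. Each group is a part of weight $1/s$. A point on side $\xi_v\in\{-1,1\}$ of the $i$th piece receives the first $r'/s$ entries of $(H_i,\xi_vH_i)$, where $H_i$ is row $i$ of the Hadamard matrix of order $N_p$.

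5. **Split $D$.** Write the unused weight as $\omega=\sum_i2^{-k_i}$, with $k_1<k_2<\cdots$. For $i=1,2,\dots$, draw a fresh Gaussian vector $\gamma_i$. Put an unassigned point $v\in D$ in $D_i$ if $\langle\gamma_i,z_v\rangle$ is below the Gaussian quantile of level $2^{-k_i}/\sum_{j\ge i}2^{-k_j}$. Repeat this step until $|D_i|\le\nu_i:=\lfloor2^{-k_i}n^+\rfloor$ for all $i$.

6. **Encode $D$.** Concatenate independent noise vectors of the cells in $D$, restrict the result to $D_i$, and apply Lemma 4 with $\nu=\nu_i$ and $q=q_i:=2^{-k_i}r'$. Add $\nu_i-|D_i|$ auxiliary rows by cycling through a Sylvester matrix of order in $[q_i,2q_i)$, restricted to $q_i$ columns. This is a part of weight $2^{-k_i}$.

7. **Assemble.** Assign prefix-free sign words to the parts, using length $k$ for weight $2^{-k}$. In the part with word $(a_1,\dots,a_k)$, replace each row $y$ by $(1,a_1)\otimes\cdots\otimes(1,a_k)\otimes y$. Call the resulting matrix $X$, with its auxiliary rows placed last.

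8. **Correct.** Apply Lemma 2 to obtain $H$. Choose $r+1$ distinct columns of $H$ at random. Multiply the last $r$ of them entrywise by the first, and return the result $B$.

---

**Theorem 2.** Let $4\mid n$ and $n\ge Cr\log(2r)$. Let $Z$ be feasible for (2), and let $\eta\ge r^{-1/6}+r\log(2r)/n$. One can sample in polynomial time a feasible point $B$ of (1) such that
$$\mathbb E\,h_B(u,v)\le C\Big(\frac{d_Z(u,v)}\eta+\eta\Big)\qquad\text{for all }u,v\in[n].$$

Take $\eta=\sqrt{\rm SDP}+r^{-1/6}+r\log(2r)/n$ and sum against the weights. It suffices to solve (2) within an additive error $1/n^2$. This gives the main result.

**Corollary 1 (Cheeger inequality).** Let $4\mid n$ and $n\ge Cr\log(2r)$. For all nonnegative weights of total one, a polynomial-time method returns a feasible point $B$ of (1) with
$${\rm SDP}\le{\rm OPT}\le\mathbb E\,\phi(B)\le C\Big(\sqrt{\rm SDP}+r^{-1/6}+\frac{r\log(2r)}n\Big).$$

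## 5. Sharpness of the Guarantee

Consider a graph with an even number $n_0$ of vertices and total edge weight one. Let ${\rm bis}$ be the least weight of a bisection. Let ${\rm sep}$ be the least weight of a cut with more than $n_0/10$ vertices on each side.

**Proposition 1.** Let $k\ge8$ be a power of two. Take $k$ disjoint copies of the graph, divide the weights by $k$, and set $r=2k-1$. Then ${\rm sep}/6\le{\rm OPT}\le{\rm bis}$.

Raghavendra, Steurer and Tulsiani [19] show that, under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish ${\rm bis}\le\varepsilon$ from ${\rm sep}\ge c\sqrt\varepsilon$, for arbitrarily small fixed $\varepsilon>0$. If $k$ grows as any fixed positive power of $n_0$, the additive terms in Corollary 1 tend to zero. Hence, under this hypothesis and ${\rm NP}\not\subseteq{\rm BPP}$, the guarantee $O(\sqrt{\rm OPT})+o(1)$ cannot be replaced by $o(\sqrt{\rm OPT})+o(1)$.

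**Remark 1.** Some additive term is necessary in (3), because $r$ disjoint cliques of equal size have ${\rm SDP}=0<{\rm OPT}$. Also, the eigenvalue relaxation of [1] cannot replace (2). For a large clique together with $r$ isolated points, its value is zero, while ${\rm OPT}$ is close to $1/2$.

## 6. Conclusions

We have shown that spectral hashing satisfies a Cheeger inequality with an absolute constant, attained by exactly feasible codes in polynomial time. The result is asymptotic. Its constants are large, we have not tested the method numerically, and the term $r^{-1/6}$ makes the bound uninformative for bounded $r$. The best exponent in that term remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Put $\ell=\log N$, $\epsilon=1/200$ and $\sigma^2=32K+320$. Let $b(v)$ be the block of row $v$. While column $j$ is being built, let $A$ be the matrix of the first $j-1$ columns, with rows $a_v$.

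For $-r\le i<j$, call a set $T$ of rows *$i$-dense* if it lies in the blocks after $i$ and omits at most $\epsilon L$ rows from each of the blocks $i+1,\dots,j-1$. Call $A$ *regular* if, for all such $i$ and $T$ and all $\theta$ supported on the columns $k>i$,

$$|A_T\theta|^2\ge\frac1{16}\|\theta\|_i^2,\qquad\|\theta\|_i^2:=L\sum_k(k-i)\theta_k^2.\tag{A.1}$$

Suppose that $A$ is regular, and let $g$ be supported on the columns after $i$, with entries in $[-1,1]$. Then the least-norm solution of $A^\top z=g$ supported on an $i$-dense set satisfies

$$|z|^2\le\frac{16}L\sum_{m\le2r}\frac1m\le\frac{16\ell}L.\tag{A.2}$$

**Step 1: the walk.** We work on the rows in blocks at most $j$, starting from $x^0=A(A^\top A)^{-1}t_j$ (from zero if $j=1$). Row $v$ is *alive* if $|x_v|<1$ and *frozen* otherwise. The first alive row $p$ is the *pivot*.

Let $u$ be the least-norm vector supported on the alive rows with $u_p=1$ and $A^\top u=0$. Move $x$ along $\pm u$ until another row freezes, choosing the direction so that the step has mean zero. When all rows are frozen, $x$ is the required column. The algorithm aborts if it cannot proceed.

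For the analysis, stop the whole process at the first of the following events:

- (S1) $A$ is not regular.
- (S2) Some entry of $x^0$ exceeds $1/2$ in absolute value.
- (S3) Some block $k$ with $b(p)<k<j$ has more than $\epsilon L$ frozen rows.

At a stop, let $x_j$ be the current point (zero in case (S1)), and let the later columns be zero.

Before a stop, $u$ exists and $|u|\le2$. To see this, let $i=b(p)$, and let $\mathbf e_v$ denote a coordinate vector. If $i=j$, take $\mathbf e_p$. If $i\le0$, correct $\mathbf e_p$ by (A.2).

Now let $0<i<j$. The $i$th constraint is a signed sum of an even number of entries of $x$, and its value is even. If $p$ were the only alive row in block $i$, then $x_p$ would be an odd integer, which is impossible. So block $i$ has another alive row $p'$. The vector $A^\top(\mathbf e_p-A_{pi}A_{p'i}\mathbf e_{p'})$ vanishes on the columns up to $i$ and has entries in $[-2,2]$. Correcting it by (A.2) gives $|u|^2\le2+64\ell/L\le4$.

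It remains to show that a stop has probability at most $0.1$.

**Step 2: an exponential inequality.** Write step $t$ as $\delta_tu_t$. A *phase* is a maximal run of steps with the same pivot. Let $V_0=\ker A^\top$. Let $V_t$ consist of the vectors of $V_0$ supported on the nonpivot rows alive at the start of step $t$. These spaces decrease. Let $P_t$ be the orthogonal projection onto $V_{t-1}\cap V_t^\perp$, and put $\Pi_t=\sum_{s\le t}P_s$.

Put $w_t=u_t$ at the first step of a phase and $w_t=u_t-u_{t-1}$ otherwise. Minimality gives $u_t\perp V_t$, and hence $P_tw_t=w_t$. For a stopping time $\tau$, let $\gamma_s$ be the sum of the $\delta_t$ with $s\le t\le\tau$ in the phase of $s$. This is a displacement of the pivot, so $|\gamma_s|\le2$. Moreover, $x^\tau-x^0=\sum_{s\le\tau}\gamma_sw_s$.

We claim that, if each $y_s$ is determined before $\delta_s$ is drawn, then

$$\mathbb E\exp\Big(\sum_{s\le\tau}\gamma_s\langle y_s,w_s\rangle-160\sum_{s\le\tau}|P_sy_s|^2\Big)\le1.\tag{A.3}$$

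Within one phase, put
$$M_t=\sum_{t'\le t}\delta_{t'}\sum_{s\le t'}\langle y_s,w_s\rangle,\qquad\alpha_t=2\Big(\sum_{s\le t}|P_sy_s|^2\Big)^{1/2}.$$
Since $\sum_{s\le t}|w_s|^2=|u_t|^2\le4$, we have $|M_t|\le2\alpha_t$. Let $M$ and $\alpha$ be the final values. Let $M'$ be the martingale $M_t$ stopped just before the predictable sequence $\alpha_t$ exceeds $1/8$. Then $|M'|\le1/4$, and $M'$ has mean zero given the start of the phase.

If $\alpha\le1/8$, then $\exp(M-40\alpha^2)\le\exp(M-M^2)\le1+M'$. Otherwise, $\exp(M-40\alpha^2)\le\exp(-3/8)<1+M'$. Taking conditional expectations phase by phase proves (A.3).

With constant $y_s$, (A.3) shows that the displacement is $320$-subgaussian. Regularity with $i=-r$ gives $A^\top A\succeq(N/32)I$. Thus $x^0$ is $32K$-subgaussian, and each of its entries is $(512K/L)$-subgaussian. Consequently the columns $x_j$ are conditionally $\sigma^2$-subgaussian, and (S2) has total probability at most $2rN\exp(-L/(4096K))$.

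**Step 3: the event (S3).** Fix $j$ and a block $k<j$. Let $\tau$ count the steps whose pivot lies before block $k$. Suppose that row $v$ of block $k$ is alive at step $t\le\tau$. Applying (A.2) to $g=a_v$ gives a vector $z$ with $\mathbf e_v-z\in V_t$. Therefore

$$|\Pi_t\mathbf e_v|^2\le16\ell/L,\qquad|(u_t)_v|=|\langle u_t,\Pi_t\mathbf e_v\rangle|\le8\sqrt{\ell/L}.\tag{A.4}$$

Let $D_s$ project onto the rows of block $k$ alive at step $s$, and define
$$\Delta=\sum_{s\le\tau}\gamma_sD_sw_s,\qquad Q=\sum_{s\le\tau}D_sP_sD_s.$$
Using (A.4) at the last step at which each row is alive gives ${\rm tr}\,Q\le16\ell$.

For $y$ supported on block $k$, the vector $P_s(y-D_sy)$ depends only on the entries frozen at step $s-1$. These sets of entries are disjoint for different $s$. Hence
$$y^\top Qy\le2\sum_s|P_sy|^2+2|y|^2\le4|y|^2.$$
Apply (A.3) with $y_s=D_sy$, and integrate over a standard Gaussian $y$. The Gaussian integral equals
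$$\det(I+320Q)^{-1/2}\exp\big(\tfrac12\Delta^\top(I+320Q)^{-1}\Delta\big).$$
It follows that $\mathbb E\exp(|\Delta|^2/2562)\le\exp(2560\ell)$.

If $v$ freezes at step $t$, then $\Delta_v$ differs from $x_v^\tau-x_v^0$ by at most $2|(u_t)_v|\le1/4$. So every frozen row of block $k$ has $|\Delta_v|\ge1/4$. By Markov's inequality, (S3) has total probability at most $2r^2\exp(2560\ell-cL)$.

**Step 4: the event (S1).** Fix $i$ and $j$. For $a\ge0$, let $W_a$ be the set of rows with $2^a\le b(v)-i<2^{a+1}$, and let $J_a$ be the set of columns $k<j$ with $2^a\le k-i<2^{a+1}$. Put $m_a=2^aL\ge|W_a|$.

Let $\delta>0$ be small in terms of $\sigma$, and choose $s\ge1$ with $\delta L/2<2^s\le\delta L$. The columns in $J_a\cup\dots\cup J_{a+s}$ are *near* $W_a$. There are at most $2\delta m_a$ of them. Earlier columns vanish on $W_a$, and later ones are *far* from it.

Fix a unit vector $\theta$ on the near columns, and put $\tau_v^2=\sum_{k\ge b(v)}\theta_k^2$. For $x=\pm1$ we have $\cos(y+\theta_kx)=\cos y\cos\theta_k-x\sin y\sin\theta_k$. So, if the columns of $A$ were completed without a stop, telescoping gives
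$$\sum_{v\in W_a}\Big(\cos(A\theta)_v-\prod_{k\ge b(v)}\cos\theta_k\Big)=-\sum_k\sin\theta_k\sum_{v\in W_a}(x_k)_v\sin\Big(\sum_{l<k}\theta_l(x_l)_v\Big)\prod_{l>k}\cos\theta_l.$$
The right side is $\sigma^2m_a$-subgaussian, whether or not a stop occurs. It exceeds $\epsilon m_a$ with probability at most $\exp(-\epsilon^2m_a/(2\sigma^2))$.

Outside this event, use $\prod_{k\ge b(v)}\cos\theta_k\le1-\tau_v^2/3$ and $y^2\ge2(1-\cos y)$. Each omitted row contributes at most $2$ to $\sum(1-\cos)$. Hence every $i$-dense $T$ satisfies
$$|A_{T\cap W_a}\theta|^2\ge\tfrac23\sum_{v\in W_a}\tau_v^2-6\epsilon m_a.$$

By (F5), the near submatrix has norm at most $C\sigma\sqrt{m_a}$, except with probability $\exp(-m_a)$. Take a net of the unit sphere with mesh $c\epsilon/\sigma^2$. For small $\delta$, it has at most $\exp(\epsilon^2m_a/(4\sigma^2))$ points. Thus, except with probability $2\exp(-c(K)L)$, all near vectors $\theta$ and all $i$-dense $T$ satisfy

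$$|A_{T\cap W_a}\theta|^2\ge\tfrac23\sum_{v\in W_a}\tau_v^2-7\epsilon m_a|\theta|^2.\tag{A.5}$$

For a general $\theta$, apply (A.5) to its near part in each window and sum over $a$. Column $k$ is counted in at least $L(k-i)/2$ of the terms $\tau_v^2$, namely in its own window and the preceding one. The numbers $m_a$ for which it is near sum to at most $2L(k-i)$. So the near entries contribute to $A_T\theta$ a vector of squared norm at least
$$(1/3-14\epsilon)\|\theta\|_i^2\ge\|\theta\|_i^2/4.$$

For $a>s$, the group $J_a$ is far from at most $2^{a-s}L\le2^{a+1}/\delta$ rows. By (F5), this far submatrix has norm at most $C\sigma\sqrt{2^a/\delta}$, except with probability $\exp(-L)$. By Cauchy–Schwarz over the $O(\ell)$ groups, the far entries contribute a vector of norm at most
$$C\sigma\sqrt{\ell/(\delta L)}\,\|\theta\|_i\le\|\theta\|_i/4.$$
This proves (A.1). There are $O(r^2\ell)$ triples $(i,j,a)$, so the three stopping probabilities sum to at most $0.1$ when $C(K)$ is large. ∎

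### A.2. Proof of Theorem 1

We choose $c_0$ small and then $C_0$ large. The hypothesis then makes $n/r$ an arbitrarily large multiple of $\log n$. Let $L$ be the largest even integer with $N=2rL\le c_0n$.

**Step 1: reserved rows.** Let $F$ have random signs at the zero positions of a staircase and zeros elsewhere. Define $F'$ in the same way for the reversed column order. By (F5), we may resample until both have norm at most $C\sqrt N$.

For any staircase $X$, the sign matrices $X+F$ and $X-F$ have total Gram matrix $2X^\top X+2F^\top F$. Reserve $4N$ rows for two such pairs, and put
$$E=(G-2F^\top F-2F'^\top F')^\circ.$$
Then $\|E\|\le Cc_0n$. Since $L$ is even, $E\equiv G^\circ\pmod4$.

**Step 2: reducing $E$.** While $\|E\|>C_1r$, where $C_1$ is a large absolute constant, put $m=\lceil2\|E\|\rceil$. Let $g$ be a centered Gaussian vector with covariance $I+\sin[\pi E/(2m)]$, where the sine is taken entrywise. By (F1), the second term has norm at most $\sinh(\pi/4)<0.9$. By (F2), $x={\rm sgn}(g)$ has covariance $I+E/m$.

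The vector $x$ is $O(1)$-subgaussian. Indeed, write $g=g'+g''$ with independent centered Gaussian summands and $g''\sim N(0,I/10)$. Given $g'$, the entries of $x$ are independent, and their means are $O(1)$-Lipschitz functions of the corresponding entries of $g'$. Hoeffding's lemma and Gaussian concentration give the claim.

By (F5), we can find $m$ such rows whose off-diagonal Gram matrix is within $C\sqrt{mr}\le\|E\|/2$ of $E$. Keep them and subtract that matrix from $E$.

The loop uses at most $Cc_0n$ rows in total. Thus $n_1\ge n/2$ unreserved rows remain, with $\|E\|\le C_1r$, and $E+n_1I$ is $n_1$-admissible for some known vector $p$.

**Step 3: rounding a real solution.** Let $Q$ be a uniformly random $(n_1-2)\times r$ matrix with orthonormal columns, and put $Y=Q(E+C_1rI)^{1/2}$. Each column of $Y$ is uniform on a sphere of radius $\sqrt{C_1r}$. Its entries therefore all lie in $[-1,1]$, for every column, except with probability $2nr\exp(-cn/r)<1/2$. Fix such a $Y$ and append two zero rows.

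Round the first $n_1-2$ rows independently to signs, preserving their means. In the last two entries of column $j$, choose the first sign uniformly and the second so that the number of negative entries has parity $p_j$. The resulting matrix $S$ has columns $s_j=y_j+d_j$, where the $d_j$ are independent and $2$-subgaussian. For $i<j$,
$$R_{ij}:=E_{ij}-\langle s_i,s_j\rangle=-\langle d_i,y_j\rangle-\langle s_i,d_j\rangle\in4\mathbb Z.$$
Round each number $-\langle d_i,y_j\rangle$, independently and without bias, to an adjacent multiple of four, $U_{ij}$. Put $V_{ij}=R_{ij}-U_{ij}$.

**Step 4: cancelling the error.** The vectors $(U_{ij})_{j>i}$ are independent and $Cn$-subgaussian. Lemma 1, applied in reversed column order with $K=C/c_0$, gives a reversed staircase $X'$ with inner products $U_{ij}/2$.

For the other staircase, reveal $d_j$ and $(U_{ij})_{i<j}$ at time $j$. The vector $(V_{ij})_{i<j}$ equals $-S_{<j}^\top d_j$ plus bounded, conditionally independent errors of mean zero. It is conditionally $Cn$-subgaussian as long as $\|S_{<j}\|\le C\sqrt n$. Replace it by zero if this predictable condition fails. By (F5), a replacement occurs with probability at most $0.1$. Lemma 1 now gives a staircase $X$ with inner products $V_{ij}/2$.

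Both constructions succeed, without a replacement, with probability at least $0.7$. In that case, stack the rows from Step 2 with $S$, $X\pm F$ and $X'\pm F'$. The result has $n$ rows and Gram matrix $G$. Otherwise, start again. ∎

### A.3. Proof of Lemma 2

Let $m=\lceil C_2\delta n\rceil$ for a large constant $C_2$, and choose a uniformly random set $R$ of $m$ of the $n+n'$ rows. We have $\|X^\top X/(n+n')-I\|\le2\delta$. By (F6) with $\alpha=c_0/12$, the inequality $\|X_R^\top X_R-mI\|\le c_0m/4$ holds with probability at least $1/2$. Resample until it does. Each row then lies in $R$ with probability at most $2m/n$.

The matrix $G=nI-X_{R^c}^\top X_{R^c}$ is $(m-n')$-admissible, and
$$\|G-(m-n')I\|\le c_0m/4+2\delta n\le c_0(m-n').$$
Since $m-n'\ge C_0k\log(2k)$, Theorem 1 realizes $G$ with $m-n'$ rows. Place these rows and the surviving auxiliary rows in the positions $R\cap[n]$. ∎

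### A.4. Proof of Lemma 3

We build a tree with nodes $(P,o,\rho)$. Here $o$ is a convex combination of $0$ and the vectors $z_u$, and $y_v:=z_v-o$ satisfies $|y_v|^2\le\rho$ for all $v\in P$. The root is $([n],0,1)$. If $\rho\le\eta$, declare $P$ a cell of scale $\rho$.

Otherwise, put $\tau=\frac12(\eta/\rho)^{1/4}$ and $\rho'=(1-\tau^2)\rho$. Independently choose uniform numbers $\zeta\in[1/4,1/2]$ and $\theta\in[\tau,2\tau]$, and a uniform ordering of $P$. Define
$$N_v(\theta)=\{u\in P:\langle y_u,y_v\rangle\ge\theta\rho\}.$$
Apply to each $v\in P$ the first applicable rule.

- (a) If $|y_v|^2\le\zeta\rho$, send $v$ to a child with center $o$.
- (b) If $|N_v(\theta)|\le\tau^8n/r$, put $v$ in the cell of this node, which has scale $\rho$.
- (c) Send $v$ to a child indexed by the first element $u$ of $N_v(\theta)$, with center $o+\tau y_u$.

Every child has parameter $\rho'$. This is valid in (a) because $\rho'\ge3\rho/4$. It is valid in (c) because $o+\tau y_u=(1-\tau)o+\tau z_u$ and
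$$|y_v-\tau y_u|^2\le\rho-2\tau^2\rho+\tau^2\rho=\rho'.$$

**Sizes.** At a node with $\rho<1$, we have $o\ne0$ and
$$2\langle z_v,o\rangle\ge1-\rho+|o|^2\ge2|o|\sqrt{1-\rho}\qquad(v\in P).$$
Together with $\sum z_vz_v^\top\preceq(n/r)I$, this proves assertion 2.

It also gives $|P|\le2n/(r\tau^2)$ at every nonroot node with $\rho>\eta$. This is immediate for $\rho\le1/2$. For $\rho>1/2$, use $1-\rho\ge\sqrt\eta/4\ge\tau^2/2$. At the root we have $\sum_uZ_{uv}^2\le n/r$ instead. In both cases,

$$|N_v(\tau/2)|\le4n/(r\tau^2).\tag{A.6}$$

**Separation.** Fix $v,v'\in P$ and write $d=d(v,v')$. The triangle inequality gives $|\langle z_v-z_{v'},z_u\rangle|\le2d$ for every $u$. By convexity, the same bound holds with $o$ in place of $z_u$. With $\delta=4d/\rho$, it follows that
$$|\langle y_v-y_{v'},y_u\rangle|\le\delta\rho,\qquad\big||y_v|^2-|y_{v'}|^2\big|\le\delta\rho.$$
So rule (a) separates $v$ and $v'$ with probability at most $4\delta$.

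Assume that $\delta\le\tau/2$. Both $N_v(\theta)$ and $N_{v'}(\theta)$ contain $N_v(\theta+\delta)$ and are contained in $N_v(\theta-\delta)$. Outside an interval of values of $\theta$ of length $2\delta$, either both points pass the test in (b), or $|N_v(\theta+\delta)|>\tau^8n/r$. In the latter case, rule (c) separates them with probability at most
$$1-\frac{|N_v(\theta+\delta)|}{|N_v(\theta-\delta)|}\le\Psi(\theta-\delta)-\Psi(\theta+\delta),\qquad\Psi(\theta):=\log\max\{|N_v(\theta)|,\tau^8n/r\}.$$
The function $\Psi$ is nonincreasing. By (A.6), its variation on $[\tau/2,\infty)$ is at most $\log(4\tau^{-10})$. Averaging over $\theta$, the node separates $v$ and $v'$ with probability at most
$$\frac{Cd\log(1/\tau)}{\tau\rho}.$$
This bound is trivial when $\delta>\tau/2$.

The value of $\rho$ depends only on the depth. At most $C2^{i/2}$ depths have $2^i\eta<\rho\le2^{i+1}\eta$, and at these depths $\tau$ is of order $2^{-i/4}$. Thus the tree has polynomial size, and the total separation probability is at most
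$$\frac{Cd}\eta\sum_{i\ge0}(i+1)2^{i/2+i/4-i}\le\frac{Cd}\eta.$$

**Noise.** On a cell created by rule (b), we have $|y_v|^2>\rho/4$. Put $\hat y_v=y_v/|y_v|$, $t_{uv}=\langle\hat y_u,\hat y_v\rangle$ and $\xi_v=f_0(\langle\gamma,\hat y_v\rangle)$, where $\gamma$ is standard Gaussian. Since $|\hat y_u-\hat y_v|\le8\sqrt{d(u,v)/\rho}$, facts (F2) and (F3) give the bound on $\Pr[\xi_u\ne\xi_v]$. They also give $\mathbb E\xi=0$ and $|\mathbb E\xi_u\xi_v|\le|t_{uv}|^{11}$.

The matrix $(t_{uv}^{11})$ is positive semidefinite, and $|t|^{11}=2t_+^{11}-t^{11}$. Testing against nonnegative vectors therefore yields
$$\|\mathbb E\xi\xi^\top\|\le\big\|(|t_{uv}|^{11})\big\|\le2\max_v\sum_u(t_{uv})_+^{11}.$$
The terms with $u\in N_v(\theta)$ contribute at most $\tau^8n/r$. All other terms have $t_{uv}\le8\tau$. They contribute at most $(8\tau)^9\sum_uZ_{uv}^2$ at the root, and at most $(8\tau)^{11}\cdot2n/(r\tau^2)$ elsewhere. Hence
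$$\|\mathbb E\xi\xi^\top\|\le C\tau^8n/r\le C(\eta/\rho)^2n/r.\qquad∎$$

### A.5. Proof of Lemma 4

Put $\sigma^2=2\kappa\nu$, $a_0=8\sqrt{\kappa\nu q}$, $\delta=a_0/(4q)=8\sigma^2/a_0$ and $a_j=a_0+j\delta$. Then $a_q=10\sqrt{\kappa\nu q}\le\nu$. After $j$ columns, with $A=(Y^\top Y)^\circ$, we maintain
$$\|A\|<a_j,\qquad\Phi_j:=\sum_\pm{\rm tr}(a_jI\pm A)^{-1}\le4j/a_0.$$

Let $R_\pm=(a_{j+1}I\pm A)^{-1}$. The inequality $1/x-1/(x+\delta)\ge\delta/(x+\delta)^2$ gives
$$\sum_\pm{\rm tr}R_\pm\le\Phi_j-\delta\sum_\pm{\rm tr}R_\pm^2.$$
For a fresh copy of $\xi$, put $g=Y^\top\xi$. Since $\|Y\|^2\le2\nu$, we have $\mathbb Egg^\top\preceq\sigma^2I$. By Markov's inequality, with probability at least $1/2$,
$$\sum_\pm g^\top R_\pm g\le4\sigma^2\Phi_j\le a_0/2,\qquad\sum_\pm|R_\pm g|^2\le4\sigma^2\sum_\pm{\rm tr}R_\pm^2.$$
Append the first copy that satisfies both conditions. The Schur complements $a_{j+1}-g^\top R_\pm g$ are at least $a_0/2$, so the norm bound persists. The block inverse formula gives
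$$\Phi_{j+1}=\sum_\pm\Big({\rm tr}R_\pm+\frac{1+|R_\pm g|^2}{a_{j+1}-g^\top R_\pm g}\Big)\le\Phi_j+\frac4{a_0}.\qquad∎$$

### A.6. Proof of Theorem 2

If $\eta$ exceeds a small absolute constant, any feasible code satisfies the claim. To obtain one, apply Theorem 1 to $nI_{r+1}$ and multiply the last $r$ columns by the first.

We may therefore assume that $\eta$ is small and, after doubling it, that $r\ge64\eta^{-6}$. Then $r'\le(1+\eta)r$ and $2\eta n/r\le b\le4\eta n/r$. We analyze Algorithm 1.

**The pieces.** By Lemma 3, a piece has at most $3n/(2r)$ points. Thus there are at most $1/\eta$ padded sizes $p$, each at most $(3/2+4\eta)n/r$. Since $n^+/(sp)\ge\eta^{-4}$, fact (F4) gives
$$n^+/s\le pN_p\le(1+\eta)n^+/s.$$
In particular $2N_p\ge r'/s$, so Step 4 is well defined. The bisections are exact, so the code of each group has Gram matrix exactly $pN_pI$.

There are at most $2r+1$ pieces. Step 3 therefore adds at most $13\eta n$ auxiliary points, and Step 4 adds at most $4\eta n$. If there are $g$ groups, then $gn^+/s\le n-|D|+17\eta n$. So the unused weight $\omega=1-g/s$ satisfies

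$$\omega n^+\ge|D|+\eta n>0.\tag{A.7}$$

**The set $D$.** In one trial of Step 5, each point of $D$ enters $D_i$ with probability $2^{-k_i}/\omega$. By (A.7), $\mathbb E|D_i|\le2^{-k_i}(n^+-\eta n)$. By (F1) and (F2), the covariance matrix of the indicators of $v\in D_i$ has norm at most $n/r$. Hence ${\rm Var}|D_i|\le n^2/r$. Since $2^{k_i}\le s$, Chebyshev's inequality bounds the failure probability of the trial by
$$\sum_i\frac{4^{k_i}}{\eta^2r}\le\frac6{\eta^6r}<\frac12.$$

In Step 6, the noise has block diagonal covariance of norm at most $\kappa=C\eta^2n/r$. Thus $\kappa q_i\le C\eta^2\nu_i$, and Lemma 4 gives an off-diagonal Gram matrix of norm at most $C\eta\nu_i$. Among the auxiliary rows, complete Sylvester cycles contribute nothing off the diagonal. The last cycle contributes at most $2q_i\le C\eta\nu_i$ in norm.

**Feasibility.** We have shown that the code $Y$ of every part of weight $2^{-k}$ satisfies
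$$\|2^kY^\top Y-nI\|\le C\eta n.$$
The weights sum to one, so the words in Step 7 exist by Kraft's inequality. Any two words differ at a position common to both. The subspaces
$$(1,a_1)\otimes\cdots\otimes(1,a_k)\otimes\mathbb R^{r'/2^k}$$
are therefore mutually orthogonal, and their dimensions sum to $r'$. In this decomposition, $X^\top X$ is block diagonal with blocks $2^kY^\top Y$.

Hence $\|X^\top X-nI\|\le C\eta n$, and $X$ has at most $(1+C\eta)n$ rows. Lemma 2 applies with $\delta=C\eta$. The output of Step 8 is then feasible for (1).

**Cost.** Fix $u,v$ and write $d=d(u,v)$. They lie in different cells with probability at most $Cd/\eta$. Now condition on a partition that puts them in the same cell, of scale $\rho$.

Suppose first that $\rho>1/3$. Each stage of Step 5 assigns a remaining point with probability at least $1/2$. By (F2), one trial separates $u$ and $v$ with probability at most $\sum_i2^{1-i}C\sqrt d$. If they are not separated, each noise vector distinguishes them with probability at most $C\sqrt d$. The conditionings in Steps 5 and 6 at most double these probabilities. So $\mathbb Eh_X(u,v)\le C\sqrt d$.

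Suppose next that $\rho\le1/3$, and let their piece have $(1+t)n/r$ points before padding. Their codes can differ only in columns that use the bisection. The fraction of such columns is
$$\Big(1-\frac{sN_p}{r'}\Big)_+\le t_++5\eta.$$
If $t>0$, the piece is a single cell, and Lemma 3 gives $t\le3\rho/2$. So the fraction is $O(\eta)$ unless $t>0$ and $\rho>\eta$.

In that remaining case, the noise vector of the cell $P$ satisfies
$$\frac1{|P|}\mathbb E\Big|\sum_{x\in P}\xi_x\Big|\le\Big(\frac{\|\mathbb E\xi\xi^\top\|}{|P|}\Big)^{1/2}\le\frac{C\eta}\rho.$$
Thus Step 2 flips any given point with probability at most $C\eta/\rho$, and
$$\mathbb Eh_X(u,v)\le5\eta+C\rho\Big(\sqrt{d/\rho}+\frac\eta\rho\Big)\le C(\sqrt d+\eta).$$

Finally, Lemma 2 increases the expected distance by at most $C\eta$. Each column of $B$ is the entrywise product of two uniformly chosen columns of $H$, so $\mathbb Eh_B(u,v)\le2\mathbb Eh_H(u,v)$. Since $\sqrt d\le d/\eta+\eta$, the theorem follows. ∎

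### A.7. Proof of Proposition 1

Let $\xi$ be the sign vector of an optimal bisection, and let $H$ be the Sylvester matrix of order $k$. Give vertex $v$ of copy $i$ the row $(H_i,\xi_vH_i)$, and delete the all-ones column. This code is feasible and has cost at most ${\rm bis}$.

Conversely, let $B$ be feasible, and let $\beta_j$ be the mean of column $j$ on one copy. Since $\|B\|^2=kn_0$, we have $\sum_j\beta_j^2\le k$. So at most $25k/16\le5r/6$ columns have $|\beta_j|\ge4/5$. Every other column cuts this copy into two sides with more than $n_0/10$ vertices each. Averaging over columns and copies gives $\phi(B)\ge{\rm sep}/6$. ∎
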